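# Proof of collective chaos in populations of quadratic integrate-and-fire neurons with strong delayed inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective chaos is proved to occur in the exact firing-rate equations of identical quadratic integrate-and-fire neurons, provided that the inhibition $|J|$ is sufficiently strong and the delay $D$ is slightly shorter than the free period $\pi$. In this regime nearly synchronous states follow an explicit map with one parameter, $d\approx|J|(\pi-D)$. For $1<d<2$ they converge to a periodic collective oscillation. For every $0<d<1$ there is a horseshoe. For a set of $d$ of positive measure there is a Hénon-like attractor with a physical measure and a positive collective Lyapunov exponent, while the exponent of each neuron is zero. The collective chaos survives sufficiently weak heterogeneity. The proofs use no numerical computation.

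---

The rhythms recorded from large groups of neurons are seldom regular [1]. It is natural to ask whether this irregularity needs noise or disorder, or whether identical units with uniform coupling can generate it by themselves.

Globally coupled oscillators can behave very differently from their mean field. In *quasiperiodic partial synchronization* (QPS) the mean field is periodic and the units are not [2]. The mean field may even be chaotic while individual orbits show no instability [3]. Pazó and Montbrió found both states in a population of inhibitory neurons with delay, each described by a single variable [4]. They obtained the stability boundaries of incoherence and full synchrony exactly. Their evidence for chaos is numerical, as in the later study [5] and in other exactly reduced networks [6].

Analytic proofs of chaos in delay equations have mostly used specially constructed nonlinearities, see e.g. [7]. For the Mackey–Glass equation, symbolic dynamics was recently established with computer assistance [8]. Such results do not show that the chaotic motion attracts an observable set of initial data.

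In this Letter we prove that the model of Ref. [4] has observable collective chaos, and we identify its mechanism. For strong inhibition and delays just below the free period, the equations reduce to a rational map for the width and timing of successive spike volleys. We control this reduction well enough to apply the theory of Hénon-like attractors [9] in the form due to Berger [10]. As in work on forced parabolic equations [11], that theory is applied on an attracting invariant surface.

We consider neurons $\dot V_j=V_j^2+\eta_j+Jr(t-D)$, reset from $+\infty$ to $-\infty$, where $r$ is the population firing rate and $J<0$. The currents $\eta_j$ have a Lorentzian distribution with center $1$ and half-width $\Delta$. For infinitely many neurons, the Ott–Antonsen reduction [12] gives the firing-rate equations (FREs) [4]

$$\dot r=\Delta/\pi+2rv,\qquad \dot v=v^2+1-\pi^2r^2+Jr(t-D),\tag{1}$$

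where $v$ is the mean voltage. Unless stated otherwise $\Delta=0$. We use the parameters

$$\varepsilon=\frac{\pi}{|J|D},\qquad d=\frac{|J|D(\pi^2-D^2)}{2\pi^2}.\tag{2}$$

For bounded $d$ and small $\varepsilon$, we have $d\approx|J|(\pi-D)$. Measuring time in units of $D/\pi$, and $r,v$ in units of $\pi/D$, gives

$$\dot r=2rv,\qquad \dot v=v^2+1-\pi^2r^2-P,\qquad P(t)=\frac{r(t-\pi)}{\varepsilon}+\frac{2\varepsilon d}{\pi}.\tag{3}$$

We follow solutions from one volley to the next. The *state* at a reference time $t_0$ consists of $r$ on $[t_0-\pi/2,t_0+\pi/2]$ and of $v(t_0+\pi/2)$. It is a complete initial datum for Eq. (3). The next reference time $t_1$ is defined by

$$\int_{t_0+\pi/2}^{t_1}r\,dt=\frac12,\tag{4}$$

and $T$ denotes the map from the state at $t_0$ to the state at $t_1$. The two main coordinates $p=(\theta,x)$ of a state are

$$x=\frac{\pi r(t_0+\pi/2)}{\varepsilon^2},\qquad \theta=-\frac{v(t_0+\pi/2)}{\varepsilon}+\frac{\pi r(t_0-\pi/2)}{2\varepsilon^2}+\frac d2 .$$

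The remaining coordinate $\omega$ lies in a Banach space and measures the deviation from a standard Lorentzian volley. It is defined in the Supplementary Material, which also contains the proofs. We call a state *nearly synchronous* if $|\omega|\le\varepsilon^{1/4}$ and $(p,d)$ lies in a fixed compact subset of $\{\theta>d>0,\ \theta\ne1,\ x>0\}$. How small $\varepsilon$ must be depends on this compact set.

**Theorem 1.** *For small $\varepsilon$, on nearly synchronous states, $T(p,\omega)=(f(p),0)+O(\varepsilon^{1/4})$ in the $C^2$ norm, jointly in $(p,\omega,d)$. Here*

$$f(\theta,x)=\begin{cases}(d+x,\;X),&\theta<1,\\ (d+X,\;X),&\theta>1,\end{cases}\qquad X=\frac{x}{(1-\theta)^2}.\tag{5}$$

*The interval $t_1-t_0$ equals $\pi+O(\varepsilon)$ if $\theta<1$, and $2\pi+O(\varepsilon)$ if $\theta>1$.*

The map has a simple interpretation. The delayed core of a volley arrives a time $\varepsilon\theta$ before the population would fire. It lowers the voltage $1/(\varepsilon\theta)$ by $1/\varepsilon$. If $\theta<1$ the population still fires, and we speak of a *firing step*. If $\theta>1$ it misses a cycle, and we speak of a *skip*. In both cases the half-width $\varepsilon^2x$ of the volley is multiplied by $(1-\theta)^{-2}$.

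The tails of a volley inhibit the neurons during a whole cycle and postpone their next spike by $\varepsilon x$. This feedback from width to timing is absent for a single neuron with delayed self-coupling, such as that of Ref. [13].

We begin with the periodic state.

**Theorem 2.** *Let $d$ range over a compact subset of $(0,2)$ and let $\varepsilon$ be small. The FREs have a periodic orbit of period $2D+o(\varepsilon)$, in the original time. Its nontrivial Floquet multipliers are $o(1)$, except for one that equals $2d-3+o(1)$. This multiplier crosses $-1$ transversally at a value $d=1+o(1)$. For $d$ in a compact subset of $(1,2)$, the orbit attracts all nearly synchronous states.*

This orbit corresponds to the QPS of period $2D$ in Ref. [4]. The endpoint $d=2$ agrees with the boundary $J=2\cot D$ of full synchrony found there. Below $d=1$ firing steps become possible, and chaos appears.

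**Theorem 3.** *For every compact set of values of $d$ in $(0,1)$ there is an $M_0$ with the following property. Fix $M_1>M_0$ and let $\varepsilon$ be small. For every sequence $(M_i)_{i\in\mathbb Z}$ in $\{M_0,\dots,M_1\}$ there is a solution whose $i$th block consists of $M_i$ firing steps followed by two skips. These solutions can be chosen to form a compact invariant set of positive topological entropy.*

The main result concerns attractors. Recall that an SRB measure is an invariant probability measure with a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds.

**Theorem 4.** *For every $\delta_0\in(0,1)$ there are an integer $n$ and an interval of values of $d$ in $(1-\delta_0,1)$, parametrized analytically by $a\in[-3,3]$, such that the following holds for all sufficiently small $\varepsilon$.*

*(i) The map $T^n$ has an attracting, locally invariant $C^2$ surface $\Sigma$. On $\Sigma$ it is a diffeomorphism onto its image, and it is $\delta_0$-close to $(\xi,\upsilon)\mapsto(\xi^2+a,0)$ in the $C^2$ norm on $(\xi,\upsilon,a)\in[-3,3]^3$.*

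*(ii) For a set of $d$ of positive Lebesgue measure, $T^n$ has an ergodic SRB measure on $\Sigma$. The corresponding invariant measure of the FREs has a positive Lyapunov exponent.*

*(iii) This measure is physical. There are an open set $\mathcal U$ of initial data, a $C^1$ submersion $\Pi:\mathcal U\to\Sigma$, and a set $\mathcal B\subset\Pi(\mathcal U)$ of positive area, such that the measure gives the time averages of all continuous observables for every initial datum in $\Pi^{-1}(\mathcal B)$.*

*For each such $\varepsilon$, these conclusions also hold for all sufficiently small $\Delta>0$, with a set of $d$ that depends on $\Delta$. The horseshoes of Theorem 3 likewise persist for small $\Delta>0$.*

Hyperbolic sinks persist under perturbation. Hence, for small $\delta_0$, part (i) also reproduces any prescribed finite number of the attracting cycles of periods $1,2,4,\dots$ of the quadratic family.

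For identical neurons this chaos is purely collective. As in the Watanabe–Strogatz theory [14], set $V_j=v+\pi r\tan\varphi_j$. Equation (1) then gives $\dot\varphi_j=\pi r$ for every neuron. On a compact invariant set with $r>0$, this change of variable is uniformly bi-Lipschitz on the phase circle. Two neurons driven by the mean field therefore keep their phase distance up to a bounded factor, and their Lyapunov exponent is exactly zero.

The results have clear limits. They concern Eq. (1), which for identical neurons describes the Lorentzian manifold of an infinite population. The required size of $|J|$ is not estimated, so the simulation at $J=-3.8$, $D=3$ in Ref. [4] is not covered. The attractors are obtained in narrow parameter windows. We do not prove that the instability in Theorem 2 is followed by a complete period-doubling cascade.

Finally, the mechanism bears on the fast oscillations discussed in Ref. [4]. In the chaotic states the volleys are separated by approximately $D$ or $2D$, so a delay of 5 ms gives irregular switching between about 200 and 100 Hz. Whether a cycle is skipped is decided by the width of an earlier volley, a quantity that exists only for the population.

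---

# Supplementary Material

## A. Reduction to the map

Take $t_0=0$, $I=[-\pi/2,\pi/2]$ and $L=\log(1/\varepsilon)$. Write the state as $q=r/\varepsilon\in C(I)$ and $h=-v(\pi/2)/\varepsilon$. Define

$$x_\pm=\frac{\pi q(\pm\pi/2)}{\varepsilon},\qquad x_0=\frac1{\pi\varepsilon^3q(0)},\qquad u=(x_-,x_0,x_+,h).$$

Thus $x=x_+$ and $\theta=h+(x_-+d)/2$. The standard volley is

$$q_u(t)=\frac{\varepsilon\bar x(t)}{\pi\,[\sin^2t+\varepsilon^4\bar x(t)^2\cos^2t]}.$$

Here $\bar x$ equals $x_0$ for $|t|\le\varepsilon$, equals $x_\pm$ for $\pm t\ge2\varepsilon$, and is linear in between. The remainder $w=q-q_u$ vanishes at $0$ and $\pm\pi/2$. We give it the norm

$$\|w\|=\frac1\varepsilon\int_I(t^2+\varepsilon^2)|w|\,dt+\sup_I\varrho|w|,\qquad \varrho(t)=\max(t,0)^2+t^4+\varepsilon^4,$$

which for fixed $\varepsilon$ is equivalent to the supremum norm. Finally, put

$$\nu=(x_0-x_+,\ x_-+d-\theta),\qquad \omega=(\nu,\varepsilon^{-1/2}w).$$

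We do not require the whole initial history to be positive, since the solution has $r>0$ from time $\pi/2$ onward.

Primes denote images under $T$, and $\partial$ denotes derivatives with respect to $(u,w,d)$. Constants $C,c>0$ are independent of $\varepsilon$. We use two conventions:

- A quantity is $O_j(\rho)$ if it and its derivatives up to order $j$ are bounded by $C\rho$, in the norm $|\delta u|+\|\delta w\|+|\delta d|$.
- We write $A\simeq B$ if $A-B=O_2(1)$, and if $A-B$ and its $(u,d)$-derivatives up to order two are $O(\varepsilon^{3/4})$.

**Lemma 1.** *On nearly synchronous states, $T$ is $C^2$, and*

$$p'\simeq f(p),\qquad \nu'\simeq0,\qquad w'=O_1(\varepsilon L),\qquad w'=O_2(\varepsilon^{3/4}).$$

Rescaling $w$ by $\varepsilon^{-1/2}$ gives the estimate of Theorem 1, and the return times are found in the proof. The lemma also gives $|\omega'|=O(\varepsilon^{1/2}L)$, so the condition on $\omega$ is preserved.

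*Proof.* Set $v+i\pi r=-\dot y/y$. Then $\ddot y+y=Py$. Normalize $y(\pi/2)=A:=x^{-1/2}$ and write $y=y_1+i\varepsilon^2y_2$. The Wronskian gives

$$\dot y_1y_2-\dot y_2y_1=1,\qquad \frac r\varepsilon=\frac{\varepsilon}{\pi|y|^2}.\tag{S1}$$

Since $\arg y$ has derivative $-\pi r$, the time $t_1$ is the first zero of $y_1$ after $\pi/2$.

We call $\pi+I$ and $2\pi+I$ the first and second windows. In each we measure $t$ from the center, and in the first we reverse the sign of $y$. Variation of constants gives

$$y=\alpha\sin t-\varepsilon\beta\cos t,\qquad \dot y=\alpha\cos t+\varepsilon\beta\sin t,$$

$$\frac{d}{dt}\begin{pmatrix}\alpha\\ \beta\end{pmatrix}=P\mathsf N\begin{pmatrix}\alpha\\ \beta\end{pmatrix},\qquad \mathsf N=\begin{pmatrix}\sin t\cos t&-\varepsilon\cos^2t\\ \varepsilon^{-1}\sin^2t&-\sin t\cos t\end{pmatrix}.\tag{S2}$$

Initially $(\alpha,\beta)=A(1,h-i\varepsilon x)$.

**Step 1: the first window.** Here $P=q_u+w+2\varepsilon d/\pi$. Since $|\mathsf N|\le C(t^2+\varepsilon^2)/\varepsilon$, we have $P\mathsf N=O_2(1)$ in $L^1(I)$. Moreover,

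$$\int_I|t|\,q_u=O_2(\varepsilon L),\qquad \int_{|t|>\varepsilon}\varepsilon q_u=O_2(\varepsilon),\qquad \int_{|t|<\varepsilon}\varepsilon q_u=1+O_2(\varepsilon).$$

Hence $P\mathsf N\simeq\mathsf N_0$ in $L^1$, where $\mathsf N_0$ has only two nonzero entries:

- For $\pm t>\varepsilon$, its lower left entry is $(x_\pm+2d\sin^2t)/\pi$.
- For $|t|<\varepsilon$, its upper right entry is $-k(t)$, where $k$ is $q_u$ restricted to this interval and normalized to unit mass.

By the Picard series, solutions depend analytically on the coefficient in $L^1$, with bounded derivatives on bounded sets. Put $K(t)=\int_{-\infty}^tk$, $A_-=A$ and $A_+=A(1-\theta)$. Solving with $\mathsf N_0$ gives, for $\pm t\ge0$,

$$\alpha\simeq A(1-\theta K),\qquad \beta\simeq A\theta+\frac{A_\pm}{\pi}\int_0^t(x_\pm+2d\sin^2s)\,ds.\tag{S3}$$

Since $t\,(K-\mathbf 1_{t>0})=O_2(\varepsilon^2)$, it follows that

$$y=A_\pm\sin t-\varepsilon A\theta+(|t|+\varepsilon)\mathcal E,\qquad \mathcal E\simeq0.\tag{S4}$$

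Integrating $\dot\alpha=Py\cos t$ from the nearer end of the window gives $\alpha(t)-\alpha(\pm\pi/2)=O_2(\varepsilon/(|t|+\varepsilon))$. Therefore

$$y=\alpha(\pm\pi/2)\sin t+O_2(\varepsilon),\qquad \dot y=O_2(1).\tag{S5}$$

The same argument applies to $\varepsilon y_2$, whose initial coefficients are $(0,-Ax)$. In particular, $y_2=O_2(1+|t|/\varepsilon)$ and $\dot y_2=O_2(1/\varepsilon)$.

**Step 2: the second window.** Suppose $\theta>1$. By (S4), $y_1$ has no zero in the first window, and $|y|\asymp|t|+\varepsilon$. Put $\hat x_-=x$ and $\hat x_+=|\alpha(\pi/2)|^{-2}\simeq X$. By (S1) and (S5), the forcing in the second window satisfies

$$P=O_2\Big(\frac{\varepsilon}{t^2+\varepsilon^2}\Big),\qquad P=\frac{\varepsilon\hat x_\pm}{\pi\sin^2t}\Big[1+O_2\Big(\frac{\varepsilon}{|t|}\Big)\Big]+\frac{2\varepsilon d}{\pi}\quad(\pm t\ge\varepsilon).\tag{S6}$$

Step 1 now applies with $k=0$. It gives (S5) again, together with $\alpha\simeq A(1-\theta)$ and

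$$\frac\beta\alpha\simeq\frac{\theta}{1-\theta}+x+d+\frac1\pi\int_0^t(\hat x_\pm+2d\sin^2s)\,ds.$$

**Step 3: the time of the new volley.** From now on we work in the first window if $\theta<1$, and in the second if $\theta>1$. The preceding formulas show that $y_1$ vanishes there only near $\varepsilon\hat\tau$, where

$$\hat\tau=\frac{\theta}{1-\theta}\quad(\theta<1),\qquad \hat\tau=\frac{\theta}{1-\theta}+x+d\quad(\theta>1).$$

On $|t-\varepsilon\hat\tau|\le2c\varepsilon$ we have $\varepsilon^2P\simeq0$. For $\theta<1$ this uses $\hat\tau>0$ and the supremum term in $\|w\|$.

On this interval, $y_1/\varepsilon$ and $y_2$ are therefore $\simeq$ affine functions of $t/\varepsilon$, even when $t/\varepsilon$ is counted among the variables $(u,d)$. The slope of the first is $A(1-\theta)\neq0$. The implicit function theorem gives a unique zero $\tau$, with $\tau/\varepsilon\simeq\hat\tau$. By (S1), $x_0'=y_2(\tau)^2\simeq X$.

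The new state involves times up to $O(\varepsilon)$ outside the window. To the right, $P$ and $\dot P$ are $O_2(\varepsilon)$, by (S1) and (S5). Times to the left occur only for $\theta>1$, and they lie in the first window. So (S5) remains valid, and

$$x_\pm'=|\alpha(\pm\pi/2)|^{-2}+O_2(\varepsilon),\qquad h'=\operatorname{Re}\frac\beta\alpha(\pi/2)-\frac\tau\varepsilon+O_2(\varepsilon).$$

Consequently

$$u'\simeq\big(x,X,X,\tfrac{x+d}2\big)\quad(\theta<1),\qquad u'\simeq\big(X,X,X,\tfrac{X+d}2\big)\quad(\theta>1).$$

This is the claim for $p'$ and $\nu'$.

The map $T$ is $C^2$. Indeed, $y\in C^2$ depends smoothly on the data, translation is a $C^2$ map from $C^2\times\mathbb R$ to $C^0$, and $P$ is $C^1$ near the final time.

**Step 4: the shape of the new volley.** For any real solution $z$ of the linear equation, the second derivative of $z(\tau+t)$ is

$$\partial^2z+2\,\partial\dot z\,\partial\tau+\dot z\,\partial^2\tau+(P-1)z\,(\partial\tau)^2,\qquad \tau=O_2(\varepsilon).\tag{S7}$$

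Let $Z(t)=y_2(\tau+t)$. For $|t|\le c\varepsilon$ we have $\dot y_2=O_2(\varepsilon^{-1})$, $\ddot y_2=O_2(\varepsilon^{-2})$ and $\varepsilon^2P=O(\varepsilon^{3/4})$. Thus $Z(t)-Z(0)$ is both $O_1(|t|/\varepsilon)$ and $O_2(|t|/\varepsilon+\varepsilon^{3/4})$. For small $c$ the function $Z$ stays away from zero, and (S1) gives

$$|y(\tau+t)|^2=Z(t)^2\Big[\Big(\int_0^tZ^{-2}\Big)^2+\varepsilon^4\Big].$$

Hence $q'/q_{u'}-1$ obeys the same two bounds as $Z(t)-Z(0)$.

For $|t|\ge c\varepsilon$ we have $|y(\tau+t)|\asymp|t|$. By (S5) and (S7), $q'/q_{u'}-1$ is both $O_1(\varepsilon/|t|)$ and $O_2(\varepsilon/|t|+\varepsilon^2|P(\tau+t)|)$.

Now $q_{u'}=O_2(\varepsilon/(t^2+\varepsilon^4))$, and

$$\int_I\frac{t^2+\varepsilon^2}{t^2+\varepsilon^4}\,\min\Big(\frac{|t|}\varepsilon,\frac\varepsilon{|t|}\Big)dt=O(\varepsilon L),\qquad \sup\varrho\,q_{u'}=O(\varepsilon).$$

This proves $w'=O_1(\varepsilon L)$.

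The second derivatives contain two further terms. The one in the core contributes $O(\varepsilon^{3/4})$. The one containing $P$ contributes $O(\varepsilon)$, because $\int|P|\le C/\varepsilon$ and $\varrho(t)|P(\tau+t)|\le C$ for $|t|\ge c\varepsilon$. ∎

## B. The first correction to a skip

A skip collapses the plane of $p$ onto a line in the limit $\varepsilon\to0$. To construct an invariant surface we need a lower bound on this contraction. Let $O_*$ be defined like $O_1$, but with the norm

$$|\delta u|+|\delta d|+L\|\delta w\|.$$

Then $A\simeq B$ implies $A-B=O_*(1/L)$.

**Lemma 2.** *For $\theta>1$ we have $\nu'=O_*(\varepsilon L)$, $w'=O_*(\varepsilon)$, and*

$$\theta'-x'-d=-\frac{2\varepsilon L}{\pi}\,X(2x+d-X)+O_*(\varepsilon).\tag{S8}$$

*Proof.* In the second window put $\hat P(s)=P(\tau+s)$. Since $\dot P=O(\varepsilon/(|t|+\varepsilon)^3)$, the function $\hat P$ satisfies (S6) with $O_1$ in place of $O_2$. The bounds on $y$ below extend over the $O(\varepsilon)$ stretch to the left of this window because $\dot y=O_1(1)$.

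Let $S$ solve $\ddot S+S=\hat PS$ with $S(0)=0$ and $\dot S(0)=1$. Let $\alpha_S,\beta_S$ be its coefficients in (S2). Since $\int|s|\hat P=O_1(\varepsilon L)$, Gronwall's inequality gives $S=O_1(|s|)$. Hence $\beta_S=O_1(|s|)$ and $\alpha_S=1+O_1(\varepsilon L)$. Substituting once more in $\dot\alpha_S=\hat PS\cos s$, we get

$$S=\sin s\,\Big[1+\frac{\varepsilon\hat x_\pm}{\pi}\log\Big(1+\frac{|s|}\varepsilon\Big)+O_1(\varepsilon)\Big].\tag{S9}$$

The solution with initial data $(1,0)$ is $\cos s+O_1(|s|)$, and its time derivative is $O_1(1)$. Also $y(\tau)=i\varepsilon^2Z(0)$ and $\dot y(\tau)=1/Z(0)+iO_1(\varepsilon)$. Therefore

$$|y(\tau+s)|^2=\frac{S^2+\varepsilon^4x_0'^2\cos^2s}{x_0'}\,[1+O_1(\varepsilon)].$$

At $s=\pm\pi/2$ this gives $x_\pm'=x_0'(1-2\varepsilon L\hat x_\pm/\pi)+O_1(\varepsilon)$. Since $x_-'=\hat x_++O_1(\varepsilon)$, we obtain

$$x'=\hat x_++\frac{2\varepsilon L}{\pi}X(x-X)+O_*(\varepsilon).\tag{S10}$$

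The same formulas show that $q'/q_{u'}-1$ is $O_1(\varepsilon)$ for $|s|\le\varepsilon$, and $O_1(\varepsilon\log(2/|s|))$ elsewhere. Thus $w'=O_1(\varepsilon)$. They also give

$$h'=\frac{\beta_S}{\alpha_S}(\pi/2)+O_1(\varepsilon)=\frac1\varepsilon\int_0^{\pi/2}\hat P\sin^2s\,ds+O_1(\varepsilon).$$

To evaluate this integral, return to the first window. For $t\ge\varepsilon$, treating $q_u$ and $w$ separately in $\dot\alpha=Py\cos t$ gives

$$\alpha(t)-\alpha(\pi/2)=O_*\Big(\varepsilon\log\frac2t+\frac{\varepsilon}{Lt}\Big).$$

By (S3), $\beta=A\theta+O_*(t+1/L)$. Using $\tau/\varepsilon\simeq\theta/(1-\theta)+x+d$, we find that the solution in the first window satisfies

$$\frac{y(\tau+s)}{\alpha(\pi/2)}=\sin s+\varepsilon\big[x+d+O_*(\sqrt s+1/L)\big],\qquad C\varepsilon\le s\le\pi/2.$$

Inserting this in (S1) yields

$$\frac{\hat P\sin^2s}{\varepsilon}=\frac{2d\sin^2s}{\pi}+\frac{\hat x_+}\pi\Big\{1-\frac{2\varepsilon}s\Big[x+d+O_*\Big(\sqrt s+\frac\varepsilon s+\frac1L\Big)\Big]\Big\}.$$

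The range $s\le C\varepsilon$ contributes $O_*(\varepsilon)$ to the integral. Hence

$$\theta'=h'+\frac{x_-'+d}2=\hat x_++d-\frac{2\varepsilon L}\pi X(x+d)+O_*(\varepsilon).$$

Subtracting (S10) proves (S8). The bound on $\nu'$ follows from the same expansions. ∎

Call a three-dimensional space of tangent vectors *tame* if

$$|\delta\nu|+L\|\delta w\|\le C|(\delta p,\delta d)|$$

on it. The constant may change at each of finitely many steps.

**Corollary.** *The derivative of $(T,d)$ maps tame spaces to tame spaces. On a tame space,*

- *a skip satisfies $|(\delta p',\delta d)|\ge c\varepsilon L\,|(\delta p,\delta d)|$;*
- *a firing step satisfies $|(\delta p',\delta d)|\ge c\,|(\delta p,\delta d)|$ and $|\delta\omega'|=o(1)\,|(\delta p,\delta d)|$.*

*Proof.* For firing steps use Lemma 1 and the fact that $f$ is a diffeomorphism on $\theta<1$. For skips use Lemma 2 and $x'\simeq X$, noting that $(X,\,X(2x+d-X),\,d)$ are local coordinates for $(p,d)$. ∎

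## C. Dynamics of the limit map

**Proof of Theorem 2.** The map $f$ has the fixed point $(2,2-d)$, with eigenvalues $2d-3$ and $0$. By Theorem 1 it continues to a fixed point of $T$. The derivative there is $C^1$-close, as a function of $d$, to the limiting operator of rank at most one. Since $\hat\tau=0$ at this point, the period is $2\pi+o(\varepsilon)$ in rescaled time.

The derivative of $T$ and the monodromy operator agree modulo the flow direction. By Eq. (4), the former multiplies that direction by $r(t_0+\pi/2)/r(t_1)=O(\varepsilon^4)$. This proves the assertions on multipliers.

For $d>1$ every step is a skip, and $f$ reduces to $x\mapsto x/(x+d-1)^2$. In the variable $\log x$, its derivative is $(d-1-x)/(d-1+x)$, of modulus less than one. So a fixed number of iterates brings any given compact set close to the fixed point, where $T$ contracts in an adapted norm. ∎

Now let $0<d<1$. Put

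$$\mu=(1-d)^{-2}>1,\qquad \theta=d+(1-d)z_-,\qquad x=(1-d)z_+.$$

A skip ends on the diagonal $z_-=z_+$. Starting from a diagonal point $z$, define

$$z_0=z_1=z,\qquad z_{j+2}=\frac{\mu z_{j+1}}{(1-z_j)^2}.\tag{S11}$$

Suppose $z_0,\dots,z_{k-1}<1<z_k$. Then the orbit makes $k$ firing steps and one skip, and returns to the diagonal at $F(z)=z_{k+2}$. In particular, $F(z)=\mu z/(z-1)^2$ for $z>1$.

Let $\Phi_M(s)$ be the value of $z_M$ for $z=s\mu^{1-M}$.

**Lemma 3.** *There is a function $\Phi(s)=s+O(s^2)$ satisfying*

$$\Phi(\mu^2s)=\frac{\mu\Phi(\mu s)}{(1-\Phi(s))^2}.$$

*It takes the value $1$ at some $s_1>0$, and it is analytic with $\Phi'>0$ on $[0,\mu^2s_1)$. On complex neighborhoods of these points, jointly in $(s,\mu)$, we have $\Phi_M-\Phi=O(|\mu|^{-M})$. For large $\mu$, $\Phi(s)=s\,[1+O(1/\mu)]$ on the disc $|s|\le\mu$.*

*Proof.* For small complex $s$, the identity $z_{j+1}=\mu^jz\prod_{i<j}(1-z_i)^{-2}$ gives $|z_j|\le2|z||\mu|^{j-1}$ for $1\le j\le M$, by induction. For large $\mu$ the same induction works on $|s|\le\mu$, and the product is $1+O(1/\mu)$.

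Let $\tilde z_j$ start from $z/\mu$, and put $\sigma_j=\log(\tilde z_{j+1}/z_j)$. Then $\sigma_1,\sigma_2=O(z)$ and $\sigma_{j+1}-\sigma_j=O(|z_{j-1}\sigma_{j-1}|)$. Since $\sum|z_j|$ is bounded, $\sigma_M=O(z)$. Thus $\Phi_{M+1}/\Phi_M=1+O(|\mu|^{-M})$, which proves convergence for small $s$.

The recursion (S11) gives the functional equation. It extends both convergence and monotonicity as long as the denominator does not vanish. Finally, $\Phi(\mu s)\ge\mu\Phi(s)$ forces $\Phi$ to reach $1$. ∎

For $s\in(s_1,\mu s_1)$ and large $M$, the point $z=s\mu^{1-M}$ makes exactly $M$ firing steps. Its first return is

$$Y_M(s)=\frac{\mu\,\Phi_{M+1}(\mu s)}{(\Phi_M(s)-1)^2}.$$

If $Y_M>1$, its second return is $E_M=\mu Y_M/(Y_M-1)^2$. We denote the limits by $Y$ and $E$.

**Proof of Theorem 3.** Near $s_1$ we have $E_M=e_M^2$, where

$$e_M(s)=\frac{\Phi_M(s)-1}{\sqrt{\Phi_{M+1}(\mu s)}\,\big(1-1/Y_M(s)\big)}.$$

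These functions converge analytically to a function with a simple zero at $s_1$ and positive derivative there. Fix a small closed interval $\mathcal S$ centered at $s_1$.

The passage from a block of length $M$ to one of length $M'$ is $s\mapsto\mu^{M'-1}e_M(s)^2$. For $M,M'\ge M_0$, it has an inverse branch from $\mathcal S$ into the interior of $\mathcal S\cap\{e_M>0\}$, with derivative $O(\mu^{-M'/2})\le1/4$. The choice of $M_0$ is locally uniform in $d$.

Use the coordinates $s$ and $\varpi=(\theta-x-d,\omega)$ near the diagonal. By Theorem 1, each of the finitely many pairs $(M,M')$ gives a branch

$$T^{M+2}(s,\varpi)=(\Psi(s,\varpi),0)+o(1)\quad\text{in }C^1,$$

with $|\partial\Psi/\partial s|\ge3$ for small $\varpi$.

Given a sequence $(M_i)$, solve the first component for $s_i$ in terms of $(s_{i+1},\varpi_i)$. Then use the second component to define $\varpi_{i+1}$. This is a contraction on sequences with $s_i\in\mathcal S$ and small $\varpi_i$, in the norm $\sup_i\max(|s_i|,C|\varpi_i|)$ with $C$ large and fixed.

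Its fixed point is the required orbit, and it depends continuously on $(M_i)$ in the product topology. Hence these orbits form a compact set. The number of distinct patterns of volleys grows exponentially with their duration, so the entropy is positive. ∎

Next we find quadratic return maps. The rescaling is modeled on the renormalization near a homoclinic tangency [15].

**Lemma 4.** *There are values $d_*<1$ arbitrarily close to $1$, each with an associated integer $m$, for which the following holds. Fix $R$ and let $M$ be large. There are an affine coordinate $\xi$ on the diagonal and an analytic parameter $a\in[-R,R]$, describing an interval of $d$ that tends to $d_*$, such that:*

1. *Points with $|\xi|\le R$ make $M$ firing steps. They then follow an itinerary that is independent of $M$, contains $m$ skips, and begins and ends with a skip.*
2. *The return map $\mathcal F_a(\xi)$ tends to $\xi^2+a$ in $C^2([-R,R]^2)$ as $M\to\infty$.*
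3. *As a function of the value of $X$ at the first skip, the final value of $\xi$ is a diffeomorphism from an interval onto $[-R,R]$.*

*Proof.* By Lemma 3, as $\mu\to\infty$,

$$\frac{Y(\mu\sigma)}\mu\to\frac1{\sigma(1-\sigma)^2},\qquad E(\mu\sigma)\to\sigma(1-\sigma)^2$$

on a complex neighborhood of $\sigma=1/3$. So for large $\mu$ the function $E$ has a nondegenerate maximum at a point $c(\mu)\approx\mu/3$. Its value $W(\mu)$ is analytic in $\mu$ and tends to $4/27$.

Let $\zeta\in(0,1)$ solve $\mu\zeta=(1-\zeta)^2$. Points of $(\zeta,1)$ make two firing steps and two skips. On this interval (S11) gives

$$G:=F\circ F=\frac{\kappa}{(1-\kappa/\mu)^2},\qquad \kappa=z\Big(1-\frac{(1-z)^2}{\mu z}\Big)^2.$$

Thus $G=\gamma^2$, where $\gamma$ is analytic on $[\zeta,1)$, with $\gamma(\zeta)=0$ and $\gamma'>0$. For $\zeta\le z\le1/4$ we have $\kappa\le z<(1-z)^2/z$, and therefore

$$z-2/\mu\le G(z)<z.$$

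Let $j(\mu)$ be the least $j$ with $G^j(W)\le\zeta$. The last inequalities show that $j(\mu)$ is finite. Since $\zeta<1/\mu$, they also show that it tends to infinity with $\mu$. Each condition $j(\mu)>j$ is open.

Fix a large $\mu_0$. Let $\mu_*$ be the largest $\mu\ge\mu_0$ with $j(\mu)\le j(\mu_0)$, and put $j=j(\mu_*)$. Then $G^j(W)=\zeta$ at $\mu_*$, while $G^j(W)>\zeta$ for $\mu>\mu_*$.

Define $\Gamma_M=\gamma\circ G^j\circ E_M$ near $c(\mu_*)$. It has a nondegenerate maximum at a point $c_M(\mu)$, with value $\Gamma_M^c(\mu)$. By Lemma 3 and analyticity, there are $C_0>0$ and an integer $l\ge1$ such that

$$\Gamma_M^c=C_0(\mu-\mu_*)^l+O(|\mu-\mu_*|^{l+1})+O(|\mu|^{-M}).$$

Where $\Gamma_M>0$, the return map in the variable $s$ is $\mathcal R=\mu^{M-1}\Gamma_M^2$. Its itinerary contains $m=2j+4$ skips.

Put $\Lambda=\mu_*^{(M-1)/2}$ and $\mu=\mu_*+\Lambda^{-1/l}\hat\mu$. Locally uniformly in complex $\hat\mu$,

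$$\frac{\mu^{M-1}}{\Lambda^2}\to1,\qquad \Lambda\Gamma_M^c\to C_0\hat\mu^l,\qquad \mathcal R(c_M)-c_M\to C_0^2\hat\mu^{2l}-c(\mu_*).$$

The last limit has a simple positive zero. Near this zero,

$$\mathcal R(c_M+t)=\mathcal R(c_M)-B_Mt^2+O(\Lambda|t|^3+\Lambda^2|t|^4),$$

where $B_M/\Lambda$ converges to a function that is positive at the zero. Set

$$\xi=-B_M(s-c_M),\qquad a=-B_M\,[\mathcal R(c_M)-c_M].$$

Then $a/\Lambda$ is a holomorphic coordinate for $\hat\mu$ on a fixed disc. Moreover, $\mathcal F_a(\xi)=\xi^2+a+O(1/\Lambda)$ on bounded complex sets. Cauchy's estimates give assertion 2.

On these sets $\Gamma_M=\Gamma_M^c+O(\Lambda^{-2})$, which is positive for real arguments. This gives assertion 1. Assertion 3 holds because $\gamma\circ G^j\circ F$ maps a fixed neighborhood of $Y(c(\mu_*))$ diffeomorphically onto a neighborhood of zero. ∎

## D. The invariant surface and the strange attractor

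We use the following result.

**Berger's theorem** ([10], Theorem 0.1 and §0.2). *There are $a_0\in(-2,-1)$ and $b_0>0$ with the following property. If $B:\mathbb R^3\to\mathbb R^2$ has $C^2$ norm less than $b_0$, then the map*

$$(\xi,\upsilon)\mapsto(\xi^2+a,0)+B(\xi,\upsilon,a)$$

*has an ergodic, hyperbolic, physical SRB measure for a set of $a$ of relative measure greater than $1/2$ in $[-2,a_0]$.*

Choose $d_*\in(1-\delta_0,1)$ and $m$ from Lemma 4. Then choose, in this order, a small $b>0$, a radius $R>40+5/b$, and a large $M>80m$. Constants may now depend on these choices. Let $n$ be the length of the whole itinerary, and put $\lambda=\varepsilon^m$.

**Coordinates.** We start the itinerary just before its first skip, so that it ends with the $M$ firing steps. We give a point $p$ at this stage two coordinates:

- $\xi$ is the value with which its orbit reaches the diagonal after the last skip.
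- $\upsilon/b$ is the coordinate of the diagonal point whose $M$th iterate has the same $\theta$ as $p$.

These are functions of $X$ and $\theta$, respectively, with nonzero derivatives by Lemmas 3 and 4. Write $\mathbf p=(\xi,\upsilon,a)$. On $U=[-5,5]^3$, with the parameter carried along,

$$f^n(\mathbf p)=(\mathcal F_a(\xi),\,b\xi,\,a).\tag{S12}$$

**A reference graph.** Consider a local graph $\omega=\phi(p,d)$ with slope at most one and second derivative at most $K$. By Theorem 1 and the chain rule, a firing step maps it to a graph with slope $O(\varepsilon^{1/4})$ and second derivative at most

$$C\varepsilon^{1/4}(1+K).\tag{S13}$$

Take $\omega=0$ over a fixed neighborhood of the diagonal points reached from $U$, and push it through the $M$ firing steps. Multiply the resulting graph by a fixed cutoff equal to one near $f^n(U)$. This gives a function $\phi_0(\mathbf p)$ of size $O(\varepsilon^{1/2}L)$ and $C^2$ norm $O(\varepsilon^{1/4})$.

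In the coordinates $(\mathbf p,e)$, with $e=\omega-\phi_0(\mathbf p)$, write $T^n=(g,H)$. In each of the last $M$ steps, the new deviation from the reference graph is a function of $C^2$ norm $O(\varepsilon^{1/4})$ that vanishes when the old deviation does. Each step therefore multiplies the $C^1$ norm of the deviation by at most $C\varepsilon^{1/4}$. Hence

$$\|H\|_{C^1}\le C\varepsilon^{M/4}\le\lambda^{20}.\tag{S14}$$

**The graph transform.** Consider $C^2$ graphs $e=\psi(\mathbf p)$ over $U$ with

$$\|\psi\|_{C^1}\le\lambda^{10},\qquad \|D^2\psi\|\le1.$$

Put $g_\psi=g(\cdot,\psi)$ and $H_\psi=H(\cdot,\psi)$. By Theorem 1, $g_\psi=f^n+O(\varepsilon^{1/4})$ in $C^2$. The tangent spaces of $\psi$ are tame, so the Corollary gives

$$\|(Dg_\psi)^{-1}\|\le C(\varepsilon L)^{-m}\le\lambda^{-1}.$$

The map $g_\psi$ is injective on $U_1=(-4,4)^3$. To see this, use its second component divided by $b$ as a coordinate in place of $\xi$. This change is $C^1$-close to the identity. In the new coordinates the first component has nonzero derivative in $\upsilon$, so it is strictly monotone in $\upsilon$.

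Fix a cutoff $0\le\chi\le1$, supported in $U_1$ and equal to one near $[-3,3]^3$. Define

$$\mathcal G\psi=(\chi H_\psi)\circ g_\psi^{-1}$$

on $g_\psi(U_1)$, and $\mathcal G\psi=0$ elsewhere. By (S14), $\|\mathcal G\psi\|_{C^1}\le C\lambda^{19}$.

To bound its second derivative, follow the graph of $\psi$ through the itinerary. After the first of the last $M$ steps, the Corollary shows that its image is locally a graph with slope $o(1)$ and second derivative at most $C\lambda^{-2}$. Applying (S13) another $M-1$ times reduces the second derivative to $O(\varepsilon^{1/4})$.

Since $\phi_0$ obeys the same bound, $D^2(H_\psi\circ g_\psi^{-1})=O(\varepsilon^{1/4})$. The cutoff $\chi\circ g_\psi^{-1}$ has $C^2$ norm $O(\lambda^{-3})$, so its derivatives add only $O(\lambda^{16})$. Thus $\mathcal G$ preserves our class of graphs.

The identity

$$\mathcal G\psi\circ g_\psi=\chi H_\psi\tag{S15}$$

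and the Lipschitz bound on $\mathcal G\psi$ give $\|\mathcal G\psi-\mathcal G\tilde\psi\|_{C^0}\le C\lambda^{19}\|\psi-\tilde\psi\|_{C^0}$. The iterates $\psi_k=\mathcal G^k0$ therefore converge in $C^0$, and by interpolation in $C^1$.

Differentiating (S15) twice expresses $D^2\psi_{k+1}$ as an affine function of $D^2\psi_k$. Its linear part has norm $O(\lambda^{17})$. Its coefficients depend continuously on the first jets of $\psi_k$ and $\psi_{k+1}$, and so they converge. By the fiber contraction theorem [16], the second derivatives converge uniformly.

The limit is a $C^2$ graph, locally invariant where $\chi=1$. Its sections at fixed $a$ are the surfaces $\Sigma$. From now on we measure $e$ from $\Sigma$. By (S14), each return over the region $\chi=1$ multiplies $|e|$ by at most $C\lambda^{19}$.

The restricted map $g_\Sigma$ is $O(\varepsilon^{1/4})$-close to (S12) in $C^2$. With $b$ small and $M$ large, this proves Theorem 4(i).

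**The SRB measure.** Multiply the difference between $g_\Sigma$ and $(\xi^2+a,0)$ by $\chi$, and apply Berger's theorem. Discard the first quarter of the interval $[-2,a_0]$. A set of parameters of positive measure remains, and it is bounded away from $-2$.

For these parameters let $\xi_a$ be the positive fixed point of $\xi^2+a$. There is a uniform small $c>0$ such that, for sufficiently small perturbations, the closure of

$$\mathcal N=\{|\xi|<\xi_a-c,\ |\upsilon|<1\}$$

is mapped into $\mathcal N$. A bounded orbit that never enters $\mathcal N$ eventually stays near the saddle close to $(\xi_a,0)$, and hence converges to it.

The SRB measure has no atoms, so it is carried by $\mathcal N$, where the modified map equals $g_\Sigma$. Since $g_\Sigma$ is a $C^2$ diffeomorphism onto its image, absolute continuity of the stable foliation [17] shows that the basin $\mathcal B$ has positive area in $\mathcal N$.

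Suspension gives an ergodic invariant measure of the FREs. To transfer the positive exponent, linearize Eq. (4):

$$r(t_{k+1})\,\delta t_{k+1}=r(t_k+\pi/2)\,\delta t_k-\int_{t_k+\pi/2}^{t_{k+1}}\delta r\,dt.$$

The ratio of the two coefficients is $O(\varepsilon^4)$. For fixed $\varepsilon$, it follows that $|\delta t_k|\le C\max_{t\le t_k}|\delta r(t)|$.

The derivative of $T^k$ is the linearized solution plus $(\dot r,\dot v)\,\delta t_k$. Its exponential growth therefore forces exponential growth of the linearized solution. This proves Theorem 4(ii).

**The basin in the full phase space.** The tube $\mathcal N\times\{|e|<\lambda^{19}\}$ is forward invariant. Let $(\mathbf p_k,e_k)$ be the orbit of a point in it. The new deviation vanishes at $e=0$, and its derivative in $e$ is $O(\lambda^{19})$. Induction gives

$$|e_k|\le(C\lambda^{19})^{k+1},\qquad |De_k|\le(C\lambda^{19})^k,\qquad |D\mathbf p_k|\le C^k.$$

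Define $\Pi_k=g_\Sigma^{-k}(\mathbf p_k)$. The inverse branch is defined on a ball of radius $(c\lambda)^k$ around $\mathbf p_k$, and its first two derivatives are bounded by $(C/\lambda)^{3k}$. Also $\mathbf p_{k+1}-g_\Sigma(\mathbf p_k)=O(|e_k|)$. It follows that

$$\|\Pi_{k+1}-\Pi_k\|_{C^1}\le C\lambda^{-3}(C\lambda^{16})^k.$$

The limit $\Pi$ is $C^1$ and equals the identity on $\Sigma$. It is therefore a submersion on a neighborhood $\mathcal U$ of the part of $\Sigma$ over $\mathcal N$.

By construction, the orbits of a point and of its image under $\Pi$ approach each other exponentially. They have the same Birkhoff averages. Time averages of the FREs are ratios of such averages, which proves Theorem 4(iii).

## E. Weak heterogeneity

Fix $\varepsilon$ and define $T$ by Eq. (4) also for $\Delta>0$. On the finite time interval involved, $r\in C^2$ and $v\in C^1$ depend smoothly on the initial data and on $\Delta$. Hence $T$ and its first derivatives converge uniformly to their values at $\Delta=0$ as $\Delta\to0$.

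The same holds for the second derivatives, with one possible exception. They contain the term $-2q'(t)P(t_1+t)(\partial t_1)^2$, and $P$ need not be equicontinuous over all initial data. In Section A this term was estimated only through its absolute value. Those bounds are unchanged by a sufficiently small shift of $t_1$.

Lemmas 1 and 2 therefore hold for all sufficiently small $\Delta>0$. The proofs of Theorems 3 and 4 use only these lemmas, Eq. (4) and the limit map, so they apply unchanged. ∎
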